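# Every centrally symmetric polytope is a Pontryagin difference of two zonotopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zonotopes are not closed under the Pontryagin difference. This paper determines which sets the operation produces: the non-empty differences of two zonotopes are exactly the centrally symmetric polytopes. A polytope with $2m$ facets requires only $O(m)$ generators, with a constant independent of the dimension. In every dimension $n\ge3$, linear growth in $m$ is necessary in the worst case for each operand. When the first operand is fixed and has generators in general position, every full-dimensional symmetric polytope whose facet normals are among its own is obtained up to scale. A full-dimensional zonotope has only zonotopes as non-empty differences exactly when it is linearly equivalent to a product of polygons and segments. As an application, the worst-case volume ratio of the best zonotopic inner-approximation of a difference is shown to be of order $n^{-1/2}$, even for operands of bounded order.

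## 1 Introduction

Robust control methods account for a bounded disturbance by eroding a constraint or target set. This operation, the Pontryagin difference $Z_1\ominus Z_2$ of a *minuend* $Z_1$ and a *subtrahend* $Z_2$, underlies constraint tightening, invariant set computation, and backward reachability [1–3]. Both operands are often *zonotopes*, that is, Minkowski sums of line segments, because linear maps and sums of such sets are inexpensive.

In the plane, a non-empty difference of zonotopes is again a zonotope. Althoff [4] showed that this fails in three dimensions. Raghuraman and Koeln [5] represent the difference exactly as a *constrained zonotope* [6], doubling the number of generators for each generator of $Z_2$. They also compute a zonotopic inner-approximation with one linear program, observe volume ratios near one half, and leave their improvement to future work. Later studies provide further inner-approximations [2,3] and show that zonotope containment, and hence membership in a difference, is co-NP-complete [7]. These works compute a difference from its operands. They do not ask how much of the structure of a zonotope the result retains.

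Classical convexity gives partial information. If a polytope $P$ satisfies the stronger relation $P\oplus Z_2=Z_1$, then $P$ is itself a zonotope. If $Z_1$ and $Z_2$ may be limits of zonotopes, the bodies satisfying this relation are dense among the symmetric convex bodies [8, Section 3.5]. Density gives approximations of a symmetric polytope by differences, but no exact representation. Individual non-zonotopal differences have also been exhibited as equilibrium crystal shapes for lattice interactions of both signs [9]. No characterization of the differences appears to have been given.

This paper provides that characterization. For full-dimensional sets in $\mathbb R^n$, the results are the following.

i) Every symmetric polytope with $2m$ facets is a difference of zonotopes with at most $2m+3n$ and $2m+1$ generators.

ii) If the generators of the minuend are in general position, its facet normals and symmetry are the only restrictions on the shape of the difference.

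iii) The minuends whose non-empty differences are all zonotopes are, up to a linear map, the products of symmetric polygons and segments.

iv) For generic facet normals, the smallest minuend has exactly $m$ generators. For each $n\ge3$, there are polytopes with arbitrarily large $m$ whose subtrahend needs at least $(m-n+3)/8$ generators.

Section 2 fixes notation and recalls the facts used throughout. Section 3 proves i), Section 4 proves ii) and iii), and Section 5 proves iv). Section 6 applies i) to inner-approximations of backward reachable sets, and Section 7 concludes.

## 2 Notation and Preliminaries

The Minkowski sum is written $\oplus$, and the Pontryagin difference is
$$Z_1\ominus Z_2=\{x\mid x+Z_2\subseteq Z_1\}.$$
Translating the operands only translates the difference. All zonotopes are therefore centered at the origin, and *symmetric* means $P=-P$.

The support function of a compact set $P$ is $h_P(u)=\max_{x\in P}u\cdot x$. The zonotope with generators $g_1,\dots,g_{n_g}$ is $Z=\bigoplus_i[-g_i,g_i]$, and
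$$h_Z(u)=\sum_{i=1}^{n_g}|g_i\cdot u| .$$
Vectors in $\mathbb R^n$ are in *general position* if any $n$ of them are linearly independent. The standard basis vectors are $e_i$, and $\alpha_+=\max(\alpha,0)$. With $V$ denoting volume, the volume ratio of $X$ to $P$ is $V_r=(V(X)/V(P))^{1/n}$, as in [5].

For a full-dimensional symmetric polytope $P$, the set $\mathcal N(P)$ contains one normal vector for each pair of opposite facets. Parallel normals are identified when such sets are compared. A vector $v\neq0$ is a facet normal of a full-dimensional zonotope if and only if the generators orthogonal to $v$ span $v^\perp$ [10]. In particular, the facet normals do not depend on the lengths of the generators.

The following lemma restates the standard halfspace formula for the difference [1,4].

**Lemma 1.** *Let $Z_1,Z_2\subset\mathbb R^n$ be zonotopes with $Z_1$ full-dimensional, and let $f=h_{Z_1}-h_{Z_2}$. Then*
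$$Z_1\ominus Z_2=\{x\mid |v\cdot x|\le f(v)\ \ \forall v\in\mathcal N(Z_1)\}.\tag{1}$$
*A full-dimensional symmetric polytope $P$ equals $Z_1\ominus Z_2$ if and only if*
$$\mathcal N(P)\subseteq\mathcal N(Z_1),\qquad f\ge h_P\ \text{ on }\mathcal N(Z_1),\qquad f=h_P\ \text{ on }\mathcal N(P).\tag{2}$$
*In that case $f\ge h_P$ on all of $\mathbb R^n$.*

**Proof.** Testing $x+Z_2\subseteq Z_1$ against each facet of $Z_1$ gives (1). Conditions (2) state that all inequalities in (1) hold on $P$ and include the facet inequalities of $P$. The last claim follows from $P\oplus Z_2\subseteq Z_1$. ∎

For vectors $a,b,c$ and a function $f$, define
$$D(f)=f(a)+f(b)+f(c)+f(a+b+c)-f(a+b)-f(b+c)-f(a+c).$$
Hlawka's inequality states that, for real $\alpha,\beta,\gamma$,
$$|\alpha|+|\beta|+|\gamma|+|\alpha+\beta+\gamma|\ge|\alpha+\beta|+|\beta+\gamma|+|\alpha+\gamma|.$$
Applying it to each generator gives
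$$D(h_Z)\ge0\quad\text{for every zonotope }Z.\tag{3}$$

## 3 Representation of Symmetric Polytopes

This section constructs two zonotopes with a prescribed difference. By Lemma 1, only finitely many values of $f$ matter. The next lemma changes the values on one hyperplane and leaves the others untouched. It is a homogeneous form of the familiar thin-slab device for interpolating finite data with one hidden neural network layer [11].

**Lemma 2.** *For $g,d\in\mathbb R^n$ and $M>0$, let*
$$\sigma_{g,d}(u)=\tfrac12|(d+Mg)\cdot u|+\tfrac12|(d-Mg)\cdot u|-M|g\cdot u|.\tag{4}$$
*Given a finite set $\mathcal V\subset\mathbb R^n$, for all sufficiently large $M$ and all $v\in\mathcal V$,*
$$\sigma_{g,d}(v)=\begin{cases}|d\cdot v|&\text{if }g\cdot v=0,\\ 0&\text{otherwise.}\end{cases}$$

**Proof.** The first two terms of (4) sum to $\max(|d\cdot u|,M|g\cdot u|)$. Hence $\sigma_{g,d}(u)=(|d\cdot u|-M|g\cdot u|)_+$. ∎

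Subtracting $\sigma_{g,d}$ from $f$ adds the generator $Mg$ to the minuend and the generators $\frac12(d\pm Mg)$ to the subtrahend. The generator directions of the minuend do not depend on $M$, so its facet normals can be fixed before $M$ is chosen.

**Theorem 1.** *A non-empty set is a Pontryagin difference of two zonotopes if and only if it is a symmetric polytope. If $P\subset\mathbb R^n$ is a full-dimensional symmetric polytope with $2m$ facets, then $P=Z_1\ominus Z_2$, where $Z_1$ has at most $2m+3n\le5m$ generators and $Z_2$ has at most $2m+1$.*

**Proof.** A difference of zonotopes is symmetric, and it is the intersection of the finitely many polytopes $Z_1-z$, where $z$ is a vertex of $Z_2$.

For the converse, it suffices to work in the linear span of $P$, because $Z_1\ominus Z_2\subseteq Z_1$. Points and segments are already zonotopes. Assume therefore that $P$ is full-dimensional, $n\ge2$, and $\mathcal N(P)=\{a_1,\dots,a_m\}$. Note that $m\ge n$.

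*Step 1: a zonotope with the required normals.* Partition $\mathcal N(P)$ into sets $B_1,B_2,\dots$, each a maximal linearly independent subset of the normals not yet used. Their spans satisfy $L_1\supseteq L_2\supseteq\cdots$. Thus there is a basis of $\mathbb R^n$ in which each $L_j^\perp$ is spanned by an initial segment.

For each $a\in B_j$, choose $g_a$ with $g_a\cdot a=1$ and $g_a\cdot a'=0$ for all other $a'\in B_j$. Let $Z_0$ be generated by the $n$ basis vectors and the $m$ vectors $g_a$. For $a\in B_j$, the basis vectors spanning $L_j^\perp$ and the vectors $g_{a'}$, $a'\in B_j\setminus\{a\}$, are $n-1$ independent generators orthogonal to $a$. Hence $\mathcal N(P)\subseteq\mathcal N(Z_0)$.

*Step 2: fitting $P$ against each facet.* Let $z_i$ lie in the relative interior of the facet of $Z_0$ with outer normal $a_i$. Let $p_i\in P$ satisfy $a_i\cdot p_i=h_P(a_i)$. Near $z_i$, the set $Z_0$ coincides with a halfspace. Hence there is $\epsilon>0$ with $z_i+\epsilon(P-p_i)\subseteq Z_0$ for all $i$.

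Replace $Z_0$ by $Z_0/\epsilon$ and put $d_i=z_i/\epsilon-p_i$. Then $P+d_i$ lies in $Z_0$ and touches the facet with normal $a_i$. By symmetry, $P-d_i\subseteq Z_0$ as well. Therefore
$$h_{Z_0}(u)-|d_i\cdot u|\ge h_P(u)\quad\text{for all }u,\quad\text{with equality at }u=a_i.\tag{5}$$

*Step 3: separating the facets.* Since the $a_i$ are pairwise non-parallel, a generic basis $s,t,r_1,\dots,r_{n-2}$ has $s\cdot a_i\ne0$ for all $i$ and distinct ratios $\tau_i=(t\cdot a_i)/(s\cdot a_i)$. Let $w_i=t-\tau_is$. Then $w_i\cdot a_j=0$ if and only if $i=j$. Moreover, a vector orthogonal to two of the $w_i$ is orthogonal to both $s$ and $t$.

For $R>0$, define
$$\begin{aligned}\psi(u)&=\sum_{k=1}^{n-2}\big(|r_k\cdot u|-R|s\cdot u|\big)_+\\&=\tfrac12\sum_{k=1}^{n-2}\big(|(r_k+Rs)\cdot u|+|(r_k-Rs)\cdot u|\big)-(n-2)R|s\cdot u| .\end{aligned}$$
Choose $R$ large enough that $\psi(a_i)=0$ for all $i$. The function $\psi$ is non-negative, and it is positive at every $u\ne0$ that is orthogonal to two of the $w_i$.

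*Step 4: the operands.* For $K,M>0$, let
$$f=h_{Z_0}+K\psi-\sum_{i=1}^m\sigma_{w_i,d_i}.$$
Then $f=h_{Z_1}-h_{Z_2}$, where

- $Z_1$ has the generators of $Z_0$, the vectors $Mw_i$, and the vectors $\frac K2(r_k\pm Rs)$;
- $Z_2$ has the generators $\frac12(d_i\pm Mw_i)$ and $K(n-2)Rs$.

These lists contain $2m+3n-4$ and $2m+1$ vectors, respectively. The finite set $\mathcal V=\mathcal N(Z_1)$ contains $\mathcal N(P)$ and does not depend on $K$ or $M$. Choosing $M$ by Lemma 2 gives
$$f(v)=h_{Z_0}(v)+K\psi(v)-\sum_{i:\,w_i\cdot v=0}|d_i\cdot v|,\qquad v\in\mathcal V.$$

If the sum has at most one term, then $f(v)\ge h_P(v)$ by (5). Otherwise $\psi(v)>0$, and a sufficiently large $K$ gives $f(v)\ge h_P(v)$ for all of these finitely many $v$. At $v=a_i$, the sum contains only the term $i$ and $\psi$ vanishes, so $f(a_i)=h_P(a_i)$ by (5). Thus (2) holds. ∎

**Example 1.** Structured polytopes can need far fewer generators. The cross-polytope $P=\{x\mid\|x\|_1\le1\}$ has $h_P(u)=\|u\|_\infty$, and its $2^n$ facet normals are the sign vectors. For $n\ge3$, let $Z_1$ have the generators $\frac12(e_1\pm e_k)$, $k=2,\dots,n$, and let $Z_2$ have the single generator $(n-2)e_1$. Then
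$$f(u)=|u_1|+\sum_{k=2}^n(|u_k|-|u_1|)_+\ge\|u\|_\infty,$$
with equality at the sign vectors. Each sign vector is orthogonal to $n-1$ independent generators of $Z_1$, so $P=Z_1\ominus Z_2$ by Lemma 1.

**Remark 1.** The operands in Theorem 1 can be much larger than $P$. Some cancellation is unavoidable: if $Z_2\subseteq\rho Z_1$ with $\rho<1$, then $(1-\rho)Z_1\subseteq Z_1\ominus Z_2\subseteq Z_1$. The difference is then within a factor $1/(1-\rho)$ of a zonotope.

## 4 Differences with a Fixed Minuend

In applications the minuend is often a given constraint set. This section describes the differences obtained as the subtrahend varies.

### 4.1 Generators in General Position

By (1), a difference is obtained by moving the facets of the minuend in symmetric pairs. For generators in general position, the ratios between the new offsets can be chosen freely.

**Theorem 2.** *Let $Z\subset\mathbb R^n$ have $n_g\ge n$ generators in general position. For any real numbers $\beta_v$, $v\in\mathcal N(Z)$, there are $\lambda>0$ and a zonotope $Y$ with at most $\binom{n_g}{n-1}$ generators such that*
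$$\lambda h_Z(v)-h_Y(v)=\beta_v\qquad\forall v\in\mathcal N(Z).\tag{6}$$
*Consequently, for a full-dimensional symmetric polytope $P$, some positive multiple of $P$ is the difference of $Z$ and a zonotope if and only if $\mathcal N(P)\subseteq\mathcal N(Z)$.*

**Proof.** Let $\mathcal V=\mathcal N(Z)$. Let $\mathcal C\subseteq\mathbb R^{\mathcal V}$ be the set of functions
$$v\mapsto\sum_{j=1}^{n_g}\alpha_j|g_j\cdot v|-h_Y(v),\tag{7}$$
where the $\alpha_j$ are real and $Y$ is a zonotope. This set is a convex cone. It is shown by induction on $n$ that $\mathcal C=\mathbb R^{\mathcal V}$.

For $n=1$, the set $\mathcal V$ has one element and the claim is immediate. Let $n\ge2$, and let $\chi_i$ be the indicator function of $\mathcal V\cap g_i^\perp$. By Lemma 2,
$$-\chi_i(v)\,|d\cdot v|\in\mathcal C\qquad\text{for all }i\text{ and all }d\in\mathbb R^n.\tag{8}$$
General position implies that every $v\in\mathcal V$ is orthogonal to exactly $n-1$ generators, so $\sum_k\chi_k=n-1$. Therefore, for all $i$ and $j$,
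$$\chi_i(v)\,|g_j\cdot v|=(n-1)|g_j\cdot v|-\sum_{k\ne i}\chi_k(v)\,|g_j\cdot v|\in\mathcal C.\tag{9}$$
Together, (8) and (9) show that the product of $\chi_i$ with any function (7) belongs to $\mathcal C$.

Fix $i$ and project the other generators orthogonally onto $g_i^\perp$. The projections are in general position in this $(n-1)$-dimensional space, and their zonotope has the facet normals $\mathcal V\cap g_i^\perp$. Projection does not change inner products with these normals. By induction, every function on $\mathcal V\cap g_i^\perp$ is therefore the restriction of a function (7).

Multiplying by $\chi_i$ shows that $\mathcal C$ contains every function supported on $\mathcal V\cap g_i^\perp$. These sets cover $\mathcal V$, which completes the induction.

Now write $\beta$ in the form (7). Choose $\lambda>\max(0,\alpha_1,\dots,\alpha_{n_g})$ and add the generators $(\lambda-\alpha_j)g_j$ to $Y$. This gives (6). The restriction of $h_Y$ to $\mathcal V$ is a sum of vectors $(|d\cdot v|)_{v\in\mathcal V}$, one for each generator $d$. By Carathéodory's theorem for cones, $|\mathcal V|=\binom{n_g}{n-1}$ rescaled generators suffice.

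If $\mathcal N(P)\subseteq\mathcal V$, take $\beta_v=h_P(v)$. Lemma 1 gives $P=\lambda Z\ominus Y$, and hence $P/\lambda=Z\ominus(Y/\lambda)$. The converse is part of Lemma 1. ∎

**Example 2.** The three-dimensional minuend used in [4,5] has the generators $e_1,e_2,e_3$ and $e_1+e_2+e_3$. By Theorem 2, its differences include, up to scale, every set
$$\{x\mid |x_i|\le\beta_i,\ \ |x_i-x_j|\le\beta_{ij}\ \ (i<j)\}$$
with positive bounds. For instance, the subtrahend with the single generator $e_1+e_2$ leaves the octahedron on which $|x_1|$, $|x_2|$, $|x_1-x_3|$, and $|x_2-x_3|$ are at most one.

For $n_g=n+1$, as here, (6) amounts to the known fact that the equilateral metric lies in the interior of the cut cone [12].

**Example 3.** General position cannot simply be omitted. Let $Z\subset\mathbb R^3$ have the six generators $e_i\pm e_j$, $i<j$. Its facet normals include $e_1,e_2,e_3$, but no cube $[-\beta,\beta]^3$ with $\beta>0$ is the difference of $Z$ and a zonotope $Y$.

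To see this, take $a=(-1,1,1)$, $b=(1,-1,1)$, and $c=(1,1,-1)$. Then $D(h_Z)=24-24=0$, so $f=h_Z-h_Y$ satisfies $D(f)\le0$ by (3). If the difference were the cube, Lemma 1 would give $f\ge3\beta$ at $a$, $b$, $c$, and $a+b+c$. It would also give $f=2\beta$ at the three pairwise sums $2e_i$. Then $D(f)\ge6\beta>0$, a contradiction.

### 4.2 Minuends that Preserve Zonotopes

The minuends for which non-closure never occurs are identified using a classical incidence theorem.

**Lemma 3** ([13,14]). *Let $\Gamma$ be a finite set of pairwise non-parallel nonzero vectors spanning $\mathbb R^n$. If subsets of $\Gamma$ span at most $|\Gamma|$ distinct hyperplanes, then $\mathbb R^n=E_1\oplus\dots\oplus E_k$ is a direct sum of subspaces with $\dim E_j\le2$ and $\Gamma\subset\bigcup_jE_j$.*

This form follows from three results. A finite geometric lattice has at least as many hyperplanes as points, with equality only if it is modular [13]. A finite modular geometric lattice is a product of points, lines, and projective geometries of rank at least three [14]. The last type has no real realization, by the Sylvester–Gallai theorem.

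**Theorem 3.** *For a full-dimensional zonotope $Z\subset\mathbb R^n$, the following are equivalent.*

*(a) For every zonotope $Y$, the set $Z\ominus Y$ is empty or a zonotope.*

*(b) There is $\delta\in(0,1)$ such that $Z\ominus Y$ is a zonotope for every zonotope $Y\subseteq\delta Z$.*

*(c) Up to an invertible linear map, $Z$ is a Cartesian product of symmetric polygons and segments.*

**Proof.** If (c) holds, each inequality in (1) involves only one factor. A non-empty difference is then a product of symmetric polytopes of dimension at most two, each of which is a zonotope. Hence (c) implies (a), and clearly (a) implies (b).

Assume (b), and let $\mathcal V=\mathcal N(Z)$. The restrictions to $\mathcal V$ of the support functions of zonotopes form a convex cone in $\mathbb R^{\mathcal V}$. This cone has non-empty interior. Otherwise, there would be $\mu\ne0$ with
$$\sum_{v\in\mathcal V}\mu_v|v\cdot d|=0\qquad\forall d\in\mathbb R^n.$$
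But if $\mu_v\ne0$, the left side is not differentiable at a point of $v^\perp$ lying on none of the other hyperplanes.

It follows that there is a non-empty open set $O\subset\mathbb R^{\mathcal V}$ consisting of vectors $\beta=(h_Z-h_Y)|_{\mathcal V}$ with $Y\subseteq\delta Z$. Take $O$ close enough to $h_Z|_{\mathcal V}$ that every inequality of
$$P_\beta=\{x\mid|v\cdot x|\le\beta_v\ \ \forall v\in\mathcal V\}$$
still defines a facet. For $\beta\in O$, assumption (b) shows that $P_\beta$ is a zonotope with facet normals $\mathcal V$ and support values $\beta$.

Every generator of $P_\beta$ is parallel to an edge, and is therefore orthogonal to $n-1$ independent members of $\mathcal V$. Thus only finitely many sets $\Gamma$ of generator directions occur as $\beta$ ranges over $O$. For a given $\Gamma$, the vector $\beta$ lies in the span of the $|\Gamma|$ vectors $(|g\cdot v|)_{v\in\mathcal V}$, $g\in\Gamma$.

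Finitely many proper subspaces cannot cover $O$, so some $\Gamma$ that occurs satisfies $|\Gamma|\ge|\mathcal V|$. The hyperplanes spanned by this $\Gamma$ are exactly the $v^\perp$, $v\in\mathcal V$, so Lemma 3 applies. A hyperplane spanned by vectors from $\bigcup_jE_j$ contains all but one of the $E_j$. Each facet inequality of $Z$ therefore depends on only one component of $x\in E_1\oplus\dots\oplus E_k$. This proves (c). ∎

**Remark 2.** The same products appear in the work of McMullen, Schneider, and Shephard [15] on monotypic polytopes, whose facet normals determine their combinatorial type. Theorem 3 starts from a different hypothesis, since it allows the differences to be zonotopes of any combinatorial type.

## 5 Representation Complexity

This section shows that, for $n\ge3$, neither generator count in Theorem 1 can be made sublinear in $m$, however many generators the other operand has.

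### 5.1 Generators of the Minuend

**Theorem 4.** *Let $m\ge n\ge2$, and let $P\subset\mathbb R^n$ be a full-dimensional symmetric polytope with $\mathcal N(P)=\{a_1,\dots,a_m\}$.*

*(a) If the $a_i$ are in general position, then $Z_1$ has at least $m$ generators in every representation $P=Z_1\ominus Z_2$.*

*(b) There is a nonzero polynomial $\Delta$, depending only on $m$ and $n$, such that $m$ generators suffice for $Z_1$ whenever $\Delta(a_1,\dots,a_m)\ne0$.*

*Thus, for almost all choices of normals, the smallest minuend has exactly $m$ generators.*

**Proof.** (a) The zonotope $Z_1$ contains $P$ and is therefore full-dimensional. By Lemma 1, each $a_i$ is orthogonal to at least $n-1$ nonzero generators of $Z_1$. By general position, each nonzero generator is orthogonal to at most $n-1$ of the $a_i$. Counting orthogonal pairs gives the bound.

(b) Read indices modulo $m$. Let $\gamma_i$ be the generalized cross product of $a_{i+1},\dots,a_{i+n-1}$. Let $\Delta$ be the product of the determinants of all $n$-element subfamilies of $\gamma_1,\dots,\gamma_m$.

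If $\Delta\ne0$, the $\gamma_i$ are in general position. Each $a_j$ is orthogonal to $\gamma_{j-1},\dots,\gamma_{j-n+1}$, so it is a facet normal of the zonotope they generate. Theorem 2 then represents $P$ with a multiple of this zonotope as the minuend.

It remains to show that $\Delta$ is not identically zero. Take $g_1,\dots,g_m$ in general position and choose $a_j\ne0$ orthogonal to $g_{j-1},\dots,g_{j-n+1}$. General position gives $g_j\cdot a_j\ne0$. For each $i$, the matrix
$$[\,g_{i+k}\cdot a_{i+l}\,]_{k,l=1}^{n-1}$$
is thus triangular with nonzero diagonal. The vectors $a_{i+1},\dots,a_{i+n-1}$ are therefore independent, and all are orthogonal to $g_i$. Hence $\gamma_i$ is a nonzero multiple of $g_i$, and $\Delta\ne0$ for this choice. ∎

Polytopes satisfying both hypotheses exist for every $m\ge n$: intersect the slabs $|a_i\cdot x|\le\|a_i\|_2$ for generic $a_i$. In (b), the subtrahend is only guaranteed to have at most $\binom m{n-1}$ generators, whereas Theorem 1 keeps both operands linear in $m$.

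### 5.2 Generators of the Subtrahend

**Theorem 5.** *For all $n\ge3$ and $k\ge3$, there is a full-dimensional symmetric polytope $P\subset\mathbb R^n$ with $2m$ facets, $m=4k+n-3$, such that $Z_2$ has at least*
$$\frac k2=\frac{m-n+3}{8}$$
*generators in every representation $P=Z_1\ominus Z_2$.*

**Proof.** Choose unit vectors $z_1,\dots,z_k\in\mathbb R^3$ in general position. Let $a_j,b_j,c_j$ be unit vectors at angle $\epsilon$ from $z_j$, equally spaced around it. Let $Q\subset\mathbb R^3$ be the intersection of the $3k$ slabs $|u\cdot x|\le1$, where $u$ ranges over these vectors. Choose $\epsilon>0$ small enough that both of the following hold.

- The point $x_j=z_j/\cos\epsilon$ satisfies all inequalities of $Q$ strictly except those with outer normals $a_j,b_j,c_j$. It is then a vertex on exactly three facets.
- No nonzero $y\in\mathbb R^3$ satisfies $|y\cdot z_j|\le\epsilon\|y\|_2$ for three different indices $j$.

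Truncate the vertices $\pm x_j$ by adding the inequalities
$$|(a_j+b_j+c_j)\cdot x|\le3-\eta .$$
For sufficiently small $\eta>0$, a part of every edge and facet of $Q$ survives, and each new inequality defines a facet. Let $P$ be the product of the resulting polytope with $[-1,1]^{n-3}$, and regard the vectors above as elements of $\mathbb R^n$. Then $P$ has $4k+n-3$ pairs of facets.

Suppose that $P=Z_1\ominus Z_2$, and let $f=h_{Z_1}-h_{Z_2}$. Fix $j$ and write $(a,b,c)=(a_j,b_j,c_j)$. The vectors $a$, $b$, $c$, and $a+b+c$ are facet normals of $P$, so Lemma 1 gives
$$f(a)=f(b)=f(c)=1,\qquad f(a+b+c)=3-\eta.$$
The three edges at $x_j$ survive the truncation, so $f\ge h_P=2$ at $a+b$, $b+c$, and $a+c$. Hence $D(f)\le-\eta$. By (3),
$$D(h_{Z_2})=D(h_{Z_1})-D(f)\ge\eta>0.$$

Since $D$ vanishes on functions that are linear on the cone generated by $a,b,c$, some generator of $Z_2$ has inner products of both signs with these vectors. Its first three coordinates form a nonzero vector $y$ orthogonal to a unit vector in that cone. This unit vector lies within angle $\epsilon$ of $z_j$, so $|y\cdot z_j|\le\epsilon\|y\|_2$.

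Each of the $k$ indices requires such a generator, and one generator serves at most two indices. ∎

## 6 Application to Backward Reachability

For the system $x^+=x+w$ with $w\in Z_2$, the states guaranteed to reach the target $Z_1$ in one step form the set $Z_1\ominus Z_2$. The zonotopic inner-approximations of this set in [5] have mean volume ratios between $0.43$ and $0.67$ in dimensions two to four. Theorem 1 limits what any such method can guarantee as the dimension grows.

The polytope and volume estimate below follow Ball [16]. The new point is that this polytope is a difference of zonotopes of bounded order, the order being the number of generators divided by $n$. Two published results are used.

- There is an absolute constant $\kappa>0$ such that, for every $n$, some orthogonal matrix $U$ satisfies $\|d\|_1+\|Ud\|_1\ge\kappa\sqrt n\,\|d\|_2$ for all $d\in\mathbb R^n$ [17].
- Every section of a cube $[-1,1]^N$ by an $n$-dimensional linear subspace has volume at least $2^n$ [18].

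**Corollary 1.** *There is an absolute constant $C$ with the following property. For every $n$, there are zonotopes $Z_1,Z_2\subset\mathbb R^n$, with at most $7n$ and $4n+1$ generators, whose difference is full-dimensional and contains no zonotope with volume ratio greater than $C/\sqrt n$. Conversely, every full-dimensional difference of zonotopes contains a zonotope with volume ratio at least $1/(2\sqrt n)$.*

**Proof.** Let
$$P=\{x\mid\|x\|_\infty\le1,\ \|Ux\|_\infty\le1\}.$$
Since $m\le2n$, Theorem 1 provides operands of the stated sizes. The map $x\mapsto(x,Ux)$ multiplies lengths by $\sqrt2$ and sends $P$ onto a central section of $[-1,1]^{2n}$. Hence $V(P)^{1/n}\ge\sqrt2$.

Let $Y\subseteq P$ be a zonotope with generators $y_i$. By the symmetry and convexity of $P$, it may be taken to be centered at the origin. Summing the inequalities $h_Y(u)\le1$ over the $2n$ rows $u$ of $I$ and $U$ gives
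$$\kappa\sqrt n\sum_i\|y_i\|_2\le2n.$$
The volume formula for zonotopes and Hadamard's inequality give
$$V(Y)=2^n\sum_{i_1<\dots<i_n}|\det(y_{i_1},\dots,y_{i_n})|\le\frac{2^n}{n!}\Big(\sum_i\|y_i\|_2\Big)^n .$$
Using $n!\ge(n/e)^n$ yields $V(Y)^{1/n}\le4e/(\kappa\sqrt n)$. The first claim follows with $C=2\sqrt2\,e/\kappa$.

For the converse, John's theorem provides an ellipsoid $E$ with $E\subseteq Z_1\ominus Z_2\subseteq\sqrt n\,E$. Ellipsoids are limits of zonotopes [8], so some zonotope lies between $\frac12E$ and $E$. ∎

This is a worst-case statement in growing dimension. It leaves room for better approximations of the low-dimensional random instances in [5].

## 7 Conclusions and Future Work

A single Pontryagin difference of two zonotopes can produce any centrally symmetric polytope, using a number of generators proportional to the number of facets. In dimension three and higher, this linear growth is necessary in the worst case for both operands. Fixing a minuend with generators in general position restricts the shape of a full-dimensional difference only through its facet normals and symmetry. Only products of polygons and segments always return zonotopes. An exact method for general zonotopic operands must therefore be able to represent every symmetric polytope.

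Three questions remain open: whether $m$ minuend generators suffice when the normals are not generic, how long the generators must be, and which minuends outside general position satisfy the conclusion of Theorem 2.
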